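# Fair Policies from Discounted Rewards: A Short Proof of the Average-Reward Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair reinforcement learning (RL) often optimizes the discounted reward when the criterion of interest is the average reward. Yu, Siddique and Weng bound the resulting loss by $(1-\gamma)CK$ for any continuous concave social welfare function (SWF), using a Laurent expansion and Fenchel duality. In this paper, we obtain the bound from one rearrangement of the Bellman evaluation equation. Our results are as follows: (1) We give a self-contained proof of a few lines, with explicit constants, valid for every discount factor and without any communication assumption; (2) We recover the spectral form of the constant $K$ used in earlier work, and show by examples that three natural strengthenings of the bound are false.

## 1 Introduction

We study an agent whose decisions give a reward to each of several users, and whose policy is judged by a concave SWF $\psi$ of their expected returns. Let $\pi^*_\gamma$ be optimal for the discounted reward and $\pi^*_1$ for the average reward, and let $\boldsymbol\mu_\pi$ be the average reward vector of a policy $\pi$. Theorem 1 of Yu *et al.* [2023] asserts that, in a weakly communicating model and for $\gamma$ near 1,

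$$\psi(\boldsymbol\mu_{\pi^*_\gamma})\ \ge\ \psi(\boldsymbol\mu_{\pi^*_1})-(1-\gamma)CK, \tag{1}$$

where $C$ is determined by the rewards and $\psi$, and $K$ by the transitions.

Their main text, from which we work, leaves the constants unspecified. In the result that it extends [Siddique *et al.*, 2020, Theorem 3.6], $K$ is a function of $\gamma$ and of the transition matrices of the two policies. Our $K$ is computed from the same two matrices and the initial distribution. We also give a version that involves no policy.

**Contributions** We prove (1) for all finite models and all $\gamma\in[0,1)$ (Section 4). The proof needs no Laurent series, generalized inverse, bias function or duality. The remaining results concern the strength of the statement and are not used in its proof: we derive the other forms of $K$ from ours (Section 5), and we test the limits of the bound on examples (Section 6).

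## 2 Related Work

The closest work is by Siddique *et al.* [2020], who treat the generalized Gini SWF. They expand the discounted value in powers of a Drazin inverse [Lamond and Puterman, 1989] and estimate the resulting series, whose convergence requires $\gamma$ near 1. Yu *et al.* [2023] follow this method and reach general concave SWFs through the Fenchel dual.

Shorter comparisons of the two criteria are known for scalar rewards. Wei *et al.* [2020] and Wang *et al.* [2022] rely on Bellman optimality equations, which are unavailable for a nonlinear SWF. Boone [2023, Lemmas 3 and 4] treats an arbitrary fixed policy, so his argument can be adapted to our setting. It takes a bias function solving the Poisson equation, deduces a finite-horizon estimate, and applies Abel summation. To reach the form $CK$, one must then bound the bias so as to separate rewards from transitions. Our proof is a transposed counterpart of this argument. It works with state distributions, so the separation is automatic and one identity replaces the successive estimates.

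The ingredients are classical. Identity (5) below can be found in [Singh *et al.*, 1994; Baxter and Bartlett, 2001]. The equation in (3) is a single-policy version of a constraint in the multichain linear program of Hordijk and Kallenberg [1979], and we solve it by the telescoping used in the mean ergodic theorem. The final comparison of two policies is common to the reductions cited above.

## 3 Background

We fix the model and then the class of SWFs.

**Notations** Distributions and reward vectors are row vectors. We use an arbitrary norm $\|\cdot\|$ on $\mathbb R^D$, and write $\|\boldsymbol y\|_1=\sum_s|y_s|$.

### 3.1 Multiobjective Decision Processes

A multiobjective Markov decision process (MOMDP) has finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition function, rewards $\boldsymbol R(s,a)\in\mathbb R^D$, and an initial distribution $\boldsymbol d_0$. Let $\mathcal B$ be the convex hull of the rewards.

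Policies are stationary, Markov and possibly stochastic. A policy $\pi$ induces a stochastic matrix $\boldsymbol P_\pi$ and an $|\mathcal S|\times D$ reward matrix $\boldsymbol R_\pi$ with rows in $\mathcal B$.

**Average Reward** The long-run state distribution of a finite chain, $\boldsymbol d_\pi=\lim_{h\to\infty}\frac1h\sum_{t<h}\boldsymbol d_0\boldsymbol P_\pi^t$, always exists and satisfies $\boldsymbol d_\pi\boldsymbol P_\pi=\boldsymbol d_\pi$ [Puterman, 1994, Appendix A]. The average reward is $\boldsymbol\mu_\pi=\boldsymbol d_\pi\boldsymbol R_\pi\in\mathcal B$.

**Discounted Reward** The normalized value function is

$$\boldsymbol W_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\boldsymbol P_\pi^t\boldsymbol R_\pi=(1-\gamma)\boldsymbol R_\pi+\gamma\boldsymbol P_\pi\boldsymbol W_\pi .$$

Its rows are averages of rewards, so they lie in $\mathcal B$. So does the discounted return $\boldsymbol J_\pi=\boldsymbol d_0\boldsymbol W_\pi$.

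### 3.2 Welfare Functions

An SWF $\psi$ is a continuous concave real function on $\mathbb R^D$, or on an open convex set containing $\mathcal B$. The latter case covers $\alpha$-fairness with positive rewards.

Such a function is Lipschitz on $\mathcal B$, by the following textbook argument. Take a closed $\delta$-neighborhood of $\mathcal B$ inside the domain, and let $M$ be the oscillation of $\psi$ on it. For distinct $\boldsymbol u,\boldsymbol v\in\mathcal B$, extend the segment from $\boldsymbol u$ to $\boldsymbol v$ by length $\delta$ to a point $\boldsymbol z$. Concavity gives

$$\frac{\psi(\boldsymbol u)-\psi(\boldsymbol v)}{\|\boldsymbol u-\boldsymbol v\|}\le\frac{\psi(\boldsymbol v)-\psi(\boldsymbol z)}{\delta}\le\frac M\delta .$$

We write $L$ for the Lipschitz constant of $\psi$ on $\mathcal B$.

## 4 Problem Statement and Proof

Let $\pi^*_\gamma$ maximize $\psi(\boldsymbol J_\pi)$ and let $\pi^*_1$ maximize $\psi(\boldsymbol\mu_\pi)$. Both range over the same set of policies, which may be a parametrized family.

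The factor $1-\gamma$ in $\boldsymbol J_\pi$ puts the two criteria on the same scale. It does not affect $\pi^*_\gamma$ for generalized Gini or $\alpha$-fair SWFs, with or without importance weights, since positive scaling preserves the order they induce. For other SWFs the normalization is needed (Section 6).

**Constants** We set

$$C=L\operatorname{diam}(\mathcal B), \tag{2}$$

$$\kappa_\pi=\inf\big\{\|\boldsymbol y\|_1:\ \boldsymbol y(\boldsymbol I-\boldsymbol P_\pi)=\boldsymbol d_0-\boldsymbol d_\pi\big\}. \tag{3}$$

Thus $C$ depends only on the rewards and $\psi$, and $\kappa_\pi$ only on $\boldsymbol P_\pi$ and $\boldsymbol d_0$. Intuitively, $\kappa_\pi$ is the amount of signed mass that must be pushed through the transitions to turn $\boldsymbol d_0$ into $\boldsymbol d_\pi$.

**Theorem 1.** *In any MOMDP, every $\kappa_\pi$ is finite. For any continuous concave SWF $\psi$ and any $\gamma\in[0,1)$, inequality (1) holds with $K=\kappa_{\pi^*_1}+\kappa_{\pi^*_\gamma}$.*

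*Proof.* Fix a policy and omit its index. Each vector

$$\boldsymbol d_0-\boldsymbol d_0\boldsymbol P^t=\boldsymbol d_0(\boldsymbol I+\dots+\boldsymbol P^{t-1})(\boldsymbol I-\boldsymbol P)$$

lies in the row space of $\boldsymbol I-\boldsymbol P$, which is closed under averages and limits. Hence $\boldsymbol d_0-\boldsymbol d=\boldsymbol y(\boldsymbol I-\boldsymbol P)$ for some $\boldsymbol y$, and $\kappa<\infty$.

Subtracting $\boldsymbol{PW}$ from both sides of the Bellman equation gives

$$(\boldsymbol I-\boldsymbol P)\boldsymbol W=(1-\gamma)(\boldsymbol R-\boldsymbol{PW}). \tag{4}$$

Multiply (4) on the left, first by $\boldsymbol d$ and then by any such $\boldsymbol y$:

$$\boldsymbol{dW}=\boldsymbol{dR}=\boldsymbol\mu, \tag{5}$$

$$\boldsymbol J-\boldsymbol\mu=(\boldsymbol d_0-\boldsymbol d)\boldsymbol W=(1-\gamma)\,\boldsymbol y(\boldsymbol R-\boldsymbol{PW}). \tag{6}$$

Every row of $\boldsymbol R-\boldsymbol{PW}$ is a difference of two points of $\mathcal B$. So (6) yields $|\psi(\boldsymbol J)-\psi(\boldsymbol\mu)|\le(1-\gamma)C\kappa$. Applying this to both sides of $\psi(\boldsymbol J_{\pi^*_\gamma})\ge\psi(\boldsymbol J_{\pi^*_1})$ gives (1). □

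The optimality of $\pi^*_1$ was not used. The bound therefore holds against every competing policy, even if the average-reward optimum is not attained.

## 5 Other Forms of the Constant

We now relate $\kappa_\pi$ to the quantities of earlier work. Let $\boldsymbol P^*$ be the Cesàro limit of $\boldsymbol P^t$. The Drazin inverse of $\boldsymbol I-\boldsymbol P$ is $\boldsymbol H=(\boldsymbol I-\boldsymbol P+\boldsymbol P^*)^{-1}(\boldsymbol I-\boldsymbol P^*)$. It satisfies [Puterman, 1994, Appendix A]

$$\boldsymbol H(\boldsymbol I-\boldsymbol P)=(\boldsymbol I-\boldsymbol P)\boldsymbol H=\boldsymbol I-\boldsymbol P^*,\qquad \boldsymbol H\boldsymbol P^*=\boldsymbol P^*\boldsymbol H=\boldsymbol 0 .$$

Let $\sigma_\pi$ be the spectral radius of $\boldsymbol H_\pi$, and $\|\boldsymbol H_\pi\|_\infty$ its largest absolute row sum. For irreducible chains, a trace bound of the following kind is due to Seneta [1993].

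**Lemma 1.** *For any policy, $\kappa_\pi\le\|\boldsymbol H_\pi\|_\infty\le2\operatorname{tr}\boldsymbol H_\pi\le2|\mathcal S|\sigma_\pi$.*

*Proof.* For the first inequality, take $\boldsymbol y=\boldsymbol d_0\boldsymbol H$ in (3). The last holds because the trace is the sum of the eigenvalues.

For the middle one, let $\boldsymbol h$ and $\boldsymbol e_j$ be the $j$-th columns of $\boldsymbol H$ and $\boldsymbol I$. Then $\boldsymbol h-\boldsymbol{Ph}=\boldsymbol e_j-\boldsymbol P^*\boldsymbol e_j$ and $\boldsymbol P^*\boldsymbol h=\boldsymbol 0$. In particular, $m=\max_ih_i\ge0$. We claim that $h_j=m$.

Suppose not. Every maximizer $i$ differs from $j$, so $h_i\le(\boldsymbol{Ph})_i$, and all successors of $i$ are maximizers too. Hence $m=(\boldsymbol P^*\boldsymbol h)_i=0$. Now $\boldsymbol h\le\boldsymbol 0$, $h_j<0$ and $\boldsymbol P^*\boldsymbol h=\boldsymbol 0$ force $\boldsymbol P^*\boldsymbol e_j=\boldsymbol 0$, so $\boldsymbol h\ge\boldsymbol{Ph}$. Iterating and averaging gives $\boldsymbol h\ge\boldsymbol P^*\boldsymbol h=\boldsymbol 0$, a contradiction.

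Since $\boldsymbol H\boldsymbol P^*=\boldsymbol 0$, the rows of $\boldsymbol H$ sum to zero. Therefore $\sum_j|H_{ij}|=2\sum_j\max(H_{ij},0)\le2\sum_jH_{jj}$. □

Siddique *et al.* [2020] express their bound through $\rho(\gamma,\sigma)=\sigma/(\gamma-(1-\gamma)\sigma)$, for $\gamma>\sigma/(1+\sigma)$. We recover their $K$, and also obtain one that involves no policy.

**Corollary 1.** *In any MOMDP:*

*(i) Inequality (1) holds with $K=\rho(\gamma,\sigma_{\pi^*_1})+\rho(\gamma,\sigma_{\pi^*_\gamma})$ and $2|\mathcal S|C$ in place of $C$, whenever $\gamma$ is in the range of both terms.*

*(ii) Inequality (1) holds with $K=\min\{2\sup_\pi\|\boldsymbol H_\pi\|_\infty,\ (1-\gamma)^{-1}\}$, which depends only on the transition function and $\gamma$. If every policy has a single recurrent class, the supremum is finite, so $K$ can be chosen independently of $\gamma$.*

*Proof.* Part (i) follows from Theorem 1 and Lemma 1, since $\rho(\gamma,\sigma)\ge\sigma$. The same two results give the first value in (ii). The second value is valid because $\psi$ varies by at most $C$ on $\mathcal B$.

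If every policy has a single recurrent class, its stationary distribution is unique. This distribution is continuous in $\pi$, because a limit of stationary distributions is stationary for the limiting chain. So $\boldsymbol P^*_\pi$ and $\boldsymbol H_\pi$ are continuous on the compact set of all policies, and hence bounded. □

## 6 Examples

Three communicating MOMDPs with deterministic transitions answer natural questions about the statement. The first two use the generalized Gini SWF

$$\psi(\boldsymbol v)=\tfrac23\min(v_1,v_2)+\tfrac13\max(v_1,v_2)=\tfrac12(v_1+v_2)-\tfrac16|v_1-v_2| .$$

**Can $K$ always be independent of both the policies and $\gamma$?** No. Take states $a,b,c$, start at $a$, and let the action select the next state. The moves $a\to a$ and $a\to b$ pay $(1,0)$, the move $b\to b$ pays $(0,1)$, and $c\to c$ pays $(\frac12,\frac12)$. All other moves pay zero. On $\mathcal B$ we have $\psi\le\frac12$, with equality only at $(\frac12,\frac12)$. Moving to $c$ and staying there is thus average-optimal.

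Let $\gamma\ge\frac12$. Consider the policy that moves from $a$ to $b$ with probability $(1-\gamma)/\gamma$, otherwise stays at $a$, and never leaves $b$. It has $\boldsymbol J=(\frac12,\frac12)$, so every $\pi^*_\gamma$ has this return. Such a policy almost surely makes no zero-reward move, and it reaches $b$ with positive probability. Being stationary, it is absorbed at $b$ almost surely, so $\boldsymbol\mu_{\pi^*_\gamma}=(0,1)$.

The gap is therefore $\frac16$ for every $\gamma\in[\frac12,1)$. Weak communication alone does not make it vanish as $\gamma\to1$, and the trivial order $(1-\gamma)^{-1}$ in Corollary 1(ii) cannot be improved in general.

**Is the factor $|\mathcal S|$ needed in the spectral form?** Yes. From the initial state $0$, the agent either moves to $a$ or enters a path $1\to\dots\to n\to b$. At $a$ and $b$ it may stay, earning $(1,0)$ and $(0,1)$ respectively, or return to $0$. All other rewards are zero. Tossing a fair coin at $0$ and never returning is average-optimal, with welfare $\frac12$.

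Assume $q=\gamma^n>\frac12$. Put $f(k)=\gamma^{-k}$ for $0\le k\le n$, $f(a)=1/\gamma$ and $f(b)=1/(\gamma q)$. Each move $s\to s'$ with reward $\boldsymbol v$ satisfies

$$(1-\gamma)\Big(\frac{v_1}{\gamma}+\frac{v_2}{\gamma q}\Big)\le f(s)-\gamma f(s'),$$

with strict inequality exactly for the returns. Discounted summation gives $J_1/\gamma+J_2/(\gamma q)\le1$, with equality exactly when the policy almost surely never returns.

On the triangle defined by this inequality and $\boldsymbol J\ge\boldsymbol 0$, the function $\psi$ is linear on each side of the diagonal. Since $q/(1+q)>\frac13$, its unique maximizer is $\frac{\gamma q}{1+q}(1,1)$. So $\pi^*_\gamma$ chooses $a$ with probability $q/(1+q)$ and never returns. Its gap is

$$\frac{1-q}{6(1+q)}\ \sim\ \frac n{12}(1-\gamma)\qquad(\gamma\to1).$$

Both policies have triangular transition matrices with diagonal entries in $\{0,1\}$. The nonzero eigenvalues of $\boldsymbol H$ are the reciprocals of those of $\boldsymbol I-\boldsymbol P$, so $\sigma=1$ and $\rho\to1$. As $C$ does not depend on $n$, a factor of order $|\mathcal S|$ is necessary.

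In particular, the prefactor $\max_\pi\|\boldsymbol R_\pi\|_1$ printed in [Siddique *et al.*, 2020, Theorem 3.6] needs correcting. It is at most 2 here, which is too small when $n>48$.

**Can the normalization be dropped for a general SWF?** Only the trivial order $K=(1-\gamma)^{-1}$, valid for any two policies, survives. Take one state, two actions paying $(2,0)$ and $(0,1)$, and $\psi(\boldsymbol v)=-e^{-v_1}-e^{-v_2}$. Let $p$ be the probability of the first action.

Differentiation shows that the unique average-optimal choice is $p=(1+\ln2)/3$. The unnormalized objective $\psi(\boldsymbol J/(1-\gamma))$ is maximized at $p=(1+(1-\gamma)\ln2)/3$, which tends to $\frac13$. The gap thus has a positive limit, although $\kappa_\pi=\sigma_\pi=0$ for every policy.

## 7 Conclusion

We derived the discounted-to-average bound for concave SWFs by multiplying the Bellman evaluation equation by two row vectors. The argument gives explicit constants for every finite MOMDP and every discount factor. The loss is $O(1-\gamma)$ when every policy has a single recurrent class. Under weak communication alone, a useful guarantee must in general take into account the chain induced by the learned policy, as $\kappa_{\pi^*_\gamma}$ does.

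## References

Jonathan Baxter and Peter L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

Victor Boone. When do discounted-optimal policies also optimize the gain? *arXiv:2304.08048*, 2023.

Arie Hordijk and Lodewijk C. M. Kallenberg. Linear programming and Markov decision chains. *Management Science*, 25(4):352–362, 1979.

Bernard F. Lamond and Martin L. Puterman. Generalized inverses in discrete time Markov decision processes. *SIAM Journal on Matrix Analysis and Applications*, 10(1):118–134, 1989.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Eugene Seneta. Sensitivity of finite Markov chains under perturbation. *Statistics & Probability Letters*, 17(2):163–168, 1993.

Umer Siddique, Paul Weng, and Matthieu Zimmer. Learning fair policies in multiobjective (deep) reinforcement learning with average and discounted rewards. In *ICML*, 2020. arXiv:2008.07773.

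Satinder P. Singh, Tommi Jaakkola, and Michael I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *ICML*, 1994.

Jinghan Wang, Mengdi Wang, and Lin F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. *arXiv:2212.00603*, 2022.

Chen-Yu Wei, Mehdi Jafarnia-Jahromi, Haipeng Luo, Hiteshi Sharma, and Rahul Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*, 2020.

Guanbao Yu, Umer Siddique, and Paul Weng. Fair deep reinforcement learning with preferential treatment. In *ECAI*, 2023.
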